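\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bPhi}{\bar\Phi}
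\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Exact Tails of Gaussian VAEs\\ and Sharp Limits on Their Extremal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk estimates produced by a generative model depend on the tail of the distribution that it samples. Lafon, Naveau and Fablet proved that the tail of a Gaussian variational autoencoder (VAE) with piecewise linear decoder decays faster than any power. We determine this tail up to a factor $1+o(1)$, for every such decoder. It is equivalent to $c\,u^{-k}e^{-(u-\beta)^2/(2\rho^2)}$ if the decoder's standard deviation is bounded, and to $c\,u^{-k/2}e^{-u/\kappa+b\sqrt u}$ otherwise. We compute the exponents from the network and find all the values they can take. The classification extends to softplus and log-variance decoders, the latter adding a third class of lognormal type. We then turn to joint extremes. With a piecewise linear decoder, two output coordinates always have a coefficient of tail dependence $\eta<1$. Moreover $\eta\le4/5$ if one of their tails is heavier than Gaussian, and $\eta\le1/\sqrt2$ if both are. These bounds are sharp, do not depend on the size of the network, and are obtained for any number of coordinates.
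\end{abstract}

\section{Introduction}
A generative model used for risk assessment is asked about events rarer than anything in its training set. Its answers are then shaped by the architecture as much as by the data, so one needs to know which tails an architecture can produce. For the VAE of \citet{kingma2014}, this question was raised by \citet{lafon2023}. They consider a Gaussian prior and a Gaussian decoder whose mean and standard deviation are piecewise linear networks. They prove that each output coordinate $X$ satisfies
\begin{equation}\label{eq:lnf}
\lim_{u\to\infty}u^a\,\Pb(X>u)=0\qquad\text{for every }a>0 .
\end{equation}
This rules out Pareto tails. It does not give the rate of decay, it does not imply that threshold exceedances have a limit law in the sense of extreme value theory (EVT), and it says nothing about the dependence between extremes. This paper answers these three questions.

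\medskip\noindent
\textbf{Related works:} Upper bounds on the tails of Lipschitz transformations of light-tailed noise were obtained by \citet{jaini2020} for normalizing flows and by \citet{huster2021} for adversarial networks; see \citet{engelke2026} for a recent survey. \citet{tam2025} prove sub-Gaussian concentration for Lipschitz networks with Gaussian input. This covers VAEs whose output noise does not depend on the latent vector. When the variance is learned, the generator is in general not a Lipschitz function of its Gaussian inputs, and we shall see that sub-Gaussianity can fail.

A second line of work gives exact tails for functions of Gaussian vectors. \citet{hashorva2015} treat smooth homogeneous functions under a non-degeneracy condition, and \citet{chvoinikov2026} treat products of independent normal variables. \citet{hashorva2003} treat distant orthants by quadratic programming. Like these authors and \citet{barbe2003}, we localize a Gaussian integral near its most likely point. A decoder, however, is neither smooth nor homogeneous, and its kinks and biases change the order of the tail.

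Finally, extremal dependence is well understood for Gaussian vectors whose coordinates share one random scale or location \citep{huser2017,engelke2019,delloro2026}. In particular, Theorem 2 of \citet{huser2017} gives $\eta=1/\sqrt2$ for two independent normal variables multiplied by a common scale with Gaussian tail. In a VAE each coordinate has its own location and scale. We show that the common scale is the extremal case among piecewise linear decoders with unbounded standard deviations.

\medskip\noindent
\textbf{Main contributions:} We are not aware of earlier exact tail asymptotics for VAEs with learned variance. We prove the following.
\begin{itemize}
\item Under the hypotheses of \citet{lafon2023}, with no genericity assumption on the weights, we replace \eqref{eq:lnf} by an asymptotic equivalent and determine the range of its exponents (Theorem~\ref{thm:main}). In particular, the shape parameter exists and equals $0$.
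\item We identify the angular measure of the standardized output and give the optimal bound on the coefficient of tail dependence of any group of coordinates (Theorem~\ref{thm:eta}). For unbounded standard deviations we also obtain an equivalent of the joint tail, and we characterize the closure of the set of attainable decay rates (Theorem~\ref{thm:joint}).
\item We classify the marginal tails of softplus and log-variance decoders, which are not piecewise linear (Proposition~\ref{prop:heads}). We also prove limits on dependence that hold for general measurable variance functions (Proposition~\ref{prop:general}).
\end{itemize}

\noindent
\textbf{Organization of the paper:} Section~\ref{sec:back} fixes the model and the notions of EVT that we use. Section~\ref{sec:std} states the results for piecewise linear decoders, first for the marginals and then for joint extremes. Section~\ref{sec:other} deals with other parameterizations of the variance, and Section~\ref{sec:ccl} concludes. Appendix~\ref{app:notions} collects the tools, and Appendix~\ref{app:proofs} contains the proofs, in the order of the statements.

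\section{Background}\label{sec:back}
This section describes the generated distribution and the quantities that summarize its extremes. Throughout, $\|\cdot\|$ is the Euclidean norm, and $\sim$ means that a ratio tends to $1$.

\subsection{VAE Framework}
The encoder plays no part in sampling. A trained VAE with Gaussian prior and diagonal Gaussian decoder outputs
\begin{equation}\label{eq:model}
X_j=\mu_j(\bZ)+\sigma_j(\bZ)\,\E_j,\qquad j=1,\dots,m,
\end{equation}
where $\bZ$ is standard normal in $\R^n$ and the $\E_j$ are standard normal variables, all independent. We always assume that $\sigma_j>0$ almost everywhere, so that the decoder has a density. The index $j$ is dropped when only one coordinate is considered.

We call a function \emph{piecewise linear} if it is continuous and $\R^n$ is a finite union of polyhedra on which it is affine. Networks built from affine layers, ReLUs, leaky ReLUs and maxima have this property \citep[see][]{arora2018}.

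\begin{example}\label{ex:std}
Following \citet{lafon2023}, we speak of a \emph{Standard VAE} when all $\mu_j$ and $\sigma_j$ in \eqref{eq:model} are piecewise linear. Nothing is lost by taking $\sigma_j\ge0$, since $|\sigma_j|$ is piecewise linear and gives the same law. We fix a decomposition of $\R^n$ into finitely many closed $n$-dimensional polyhedra with disjoint interiors, called \emph{cells}, on which all these functions are affine.
\end{example}

\subsection{Univariate Extremes}
Let $X$ be unbounded above, with survival function $\bar F$. It has shape parameter $\xi=0$, or belongs to the Gumbel domain of attraction, if there is a positive function $s$ such that
\begin{equation}\label{eq:gumbel}
\lim_{u\to\infty}\bar F(u+xs(u))/\bar F(u)=e^{-x}\qquad\text{for all }x\ge0 .
\end{equation}
Threshold exceedances are then asymptotically exponential. Moreover, $\bar F$ is then \emph{rapidly varying}, that is, $\bar F(au)=o(\bar F(u))$ for every $a>1$ \citep[Chapter 1]{resnick1987}.

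\subsection{Multivariate Extremes}
Define the quantile $u_j(p)$ by $\bar F_j(u_j(p))=p$, where $\bar F_j$ is the survival function of $X_j$. For a set $J$ of at least two indices and $\bw\in(0,\infty)^J$, put
\[
\pi_J(p;\bw)=\Pb\big(X_j>u_j(p^{w_j})\text{ for all }j\in J\big),\qquad \pi_J(p)=\pi_J(p;(1,\dots,1)).
\]
The variables $X_i$ and $X_j$ are \emph{asymptotically independent} if $\pi_{\{i,j\}}(p)=o(p)$ as $p\to0$. If all pairs are, the standardized vector $(1/\bar F_j(X_j))_{j\le m}$ is regularly varying, and its angular measure is uniform on the $m$ vertices of the simplex \citep[Chapter 5]{resnick1987}. The remaining dependence is measured as follows \citep{ledford1996,wadsworth2013}.

\begin{definition}
When the limit exists in $(0,\infty]$, the \emph{joint tail exponent} is
\[
\Lambda_J(\bw)=\lim_{p\to0}\frac{\log\pi_J(p;\bw)}{\log p}.
\]
The \emph{coefficient of tail dependence} is $\eta_J=1/\Lambda_J(1,\dots,1)\in[0,1]$.
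\end{definition}

\section{Tail Properties of Distributions Sampled by a Standard VAE}\label{sec:std}
We give the marginal tail in Section~\ref{sec:marg} and use it to study joint extremes in Section~\ref{sec:joint}.

\subsection{Exact Marginal Tail}\label{sec:marg}
We attach three numbers to each cell $Q$. Let $C=\{\by:Q+\by\subset Q\}$ be the recession cone of $Q$ and $\Pi_C$ the Euclidean projection onto $C$. Let $\nabla\mu$ and $\nabla\sigma$ be the gradients on $Q$.

If $\sigma$ is bounded on $Q$, let $F_1$ be the face of $Q$ where it reaches its maximum $\sigma_Q$. Let $\bv=\Pi_C(\nabla\mu)$, and let $F_2$ be the face of $F_1$ where $\mu(\bx)-\bv\cdot\bx$ is maximal. Set
\begin{equation}\label{eq:constG}
\rho_Q=\sqrt{\|\bv\|^2+\sigma_Q^2},\qquad
\beta_Q=\max_{\bx\in F_1}\big(\mu(\bx)-\bv\cdot\bx\big),\qquad
k_Q=1+\codim F_1+\codim F_2 .
\end{equation}
If $\sigma$ is unbounded on $Q$, let instead $\bv=\Pi_C(\nabla\sigma)$, and let $F$ be the face of $Q$ where $\sigma(\bx)-\bv\cdot\bx$ is maximal. Set
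\begin{equation}\label{eq:constE}
\kappa_Q=\|\bv\|,\qquad
b_Q=\kappa_Q^{-3/2}\Big(\frac{\nabla\mu\cdot\bv}{\kappa_Q}+\max_{\bx\in Q}\big(\sigma(\bx)-\bv\cdot\bx\big)\Big),\qquad
k_Q=1+\codim F .
\end{equation}
Codimensions are taken in $\R^n$. The maxima exist and $\kappa_Q>0$, by the facts recalled in Appendix~\ref{app:poly}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $X$ be an output coordinate of a Standard VAE with latent dimension $n$. There is a constant $c\in(0,\infty)$ such that the following holds as $u\to\infty$.
\begin{enumerate}
\item[(i)] If $\sigma$ is bounded, then
\begin{equation}\label{eq:typeG}
\Pb(X>u)\sim c\,u^{-k}\exp\Big(-\frac{(u-\beta)^2}{2\rho^2}\Big),\qquad k\in\{1,\dots,2n+1\},
\end{equation}
where $(\rho,\beta,-k)$ is the lexicographic maximum of $(\rho_Q,\beta_Q,-k_Q)$ over all cells.
\item[(ii)] If $\sigma$ is unbounded, then
\begin{equation}\label{eq:typeE}
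\Pb(X>u)\sim c\,u^{-k/2}\exp\Big(-\frac u\kappa+b\sqrt u\Big),\qquad k\in\{1,\dots,n\},
\end{equation}
where $(\kappa,b,-k)$ is the lexicographic maximum of $(\kappa_Q,b_Q,-k_Q)$ over the cells on which $\sigma$ is unbounded.
\end{enumerate}
Conversely, every triple $(\rho,\beta,k)$ or $(\kappa,b,k)$ with $\rho,\kappa>0$, $\beta,b\in\R$ and $k$ in the stated range arises from a Standard VAE with latent dimension $n$.
\end{theorem}

Thus $-\log\Pb(X>u)$ has order $u^2$ or $u$, and no other order is possible. The output is sub-Gaussian exactly when $\sigma$ is bounded. The constant $c$ is a finite sum of the integrals that appear in the proof. Since Theorem~\ref{thm:main} is accurate to a factor $1+o(1)$, it also settles the behavior of exceedances.

\begin{corollary}\label{cor:gumbel}
Every marginal of a Standard VAE has shape parameter $\xi=0$. Equation~\eqref{eq:gumbel} holds with $s(u)=\rho^2/u$ in case (i) and with $s(u)=\kappa$ in case (ii).
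\end{corollary}

\subsection{Angular Measure and Joint Tail}\label{sec:joint}
In case (ii), a large value of $X_j$ requires both $\bZ$ and $\E_j$ to be large. The first is shared by all coordinates, but the second is not. The next theorem quantifies the resulting loss of dependence.

\begin{theorem}\label{thm:eta}
Consider a Standard VAE and a set $J$ of $d\ge2$ indices. Let $r$ be the number of $j\in J$ for which $\sigma_j$ is unbounded. Then $\eta_J$ exists, $\eta_J<1$, and
\begin{equation}\label{eq:eta}
\eta_J\le
\begin{cases}
1/\sqrt r&\text{if }r=d\text{ or }r\ge4,\\
4/(4+r)&\text{otherwise.}
\end{cases}
\end{equation}
For every $d$ and $r$, the right-hand side is the supremum of $\eta_J$ over all such VAEs, and it is already the supremum for $n=1$. In particular, the angular measure of the standardized output of a Standard VAE is always uniform on the vertices of the simplex.
\end{theorem}

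For a pair of coordinates, the suprema are $1$, $4/5$ and $1/\sqrt2$ when $r=0$, $1$ and $2$. A Gaussian pair with correlation $\varrho$ has $\eta=(1+\varrho)/2$. In terms of $\eta$, two outputs of type \eqref{eq:typeE} are therefore at most as dependent as a Gaussian pair with correlation $\sqrt2-1\approx0.41$, however large the network is.

More can be said when $r=d$. Write $\kappa_j$ for the constant $\kappa$ of $X_j$. For a unit vector $\bth$, let
\[
\omega_j(\bth)=\lim_{t\to\infty}\frac{\sigma_j(t\bth)}{\kappa_jt}\in[0,1].
\]

\begin{theorem}\label{thm:joint}
Consider a Standard VAE such that $\sigma_j$ is unbounded for all $j\in J$.
\begin{enumerate}
\item[(i)] For every $\bw\in(0,\infty)^J$, with the convention $1/0=\infty$,
\begin{equation}\label{eq:Lambda}
\Lambda_J(\bw)=\min_{\|\bth\|=1}\Big(\sum_{j\in J}\frac{w_j^2}{\omega_j(\bth)^2}\Big)^{1/2}.
\end{equation}
If this value is finite, there are $c>0$ and $\gamma,B\in\R$, depending on $\bw$, such that
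\[
\pi_J(p;\bw)\sim c\,p^{\Lambda_J(\bw)}\,\big(\log(1/p)\big)^{\gamma}\,e^{B\sqrt{\log(1/p)}}\qquad\text{as }p\to0 .
\]
\item[(ii)] A function $\Lambda:(0,\infty)^J\to(0,\infty)$ is a locally uniform limit of exponents of such VAEs if and only if $M(\bx)=\Lambda\big((\sqrt{x_j})_{j\in J}\big)^2$ is concave, is homogeneous of degree one, and satisfies $M(\bx)\ge\sum_jx_j$. The approximating VAEs can be taken with $n=2$.
\end{enumerate}
\end{theorem}

\section{Other Parameterizations of the Variance}\label{sec:other}
Implementations usually make the standard deviation positive by a final nonlinearity. We first treat the two usual choices, and then general variance functions.

\subsection{Softplus and Log-variance Decoders}
Let $\mu$ and $g$ be piecewise linear and let $\sigma=\psi(g)$. Here $\psi(x)=\log(1+e^x)$ for a softplus decoder, and $\psi(x)=e^x$ for a log-variance decoder.

\begin{proposition}\label{prop:heads}
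For these decoders, $X$ has shape parameter $\xi=0$, and its tail is as follows.
\begin{enumerate}
\item[(i)] If $g$ is bounded above, the tail has the form \eqref{eq:typeG}.
\item[(ii)] If $g$ is unbounded above and $\psi$ is the softplus, then \eqref{eq:typeE} holds, with $(\kappa,b,k)$ computed from $\max(g,0)$ in place of $\sigma$.
\item[(iii)] If $g$ is unbounded above and $\psi=\exp$, there are $c,\rho>0$, $\beta\in\R$ and $k\in\{1,\dots,n\}$ such that, with $\lambda=(\log u-\beta)/\rho^2$,
\begin{equation}\label{eq:typeL}
\Pb(X>u)\sim c\,\lambda^{-k}\exp\Big(-\frac{\rho^2\lambda^2}2+\frac\lambda2(\log\lambda-1)-\frac{(\log\lambda)^2}{8\rho^2}\Big).
\end{equation}
\end{enumerate}
\end{proposition}

In case (iii), $\log\Pb(X>u)\sim-(\log u)^2/(2\rho^2)$. Such a VAE has no exponential moment, but it still does not produce a Pareto tail.

\subsection{General Variance Functions}
One may hope to recover strong extremal dependence with a more flexible variance network. The next result limits what this can achieve.

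\begin{proposition}\label{prop:general}
In \eqref{eq:model}, let the $\mu_j$ be Lipschitz and the $\sigma_j$ be measurable.
\begin{enumerate}
\item[(i)] Suppose that $\bar F_i$ is rapidly varying, and that $\sigma_i$ is bounded away from $0$ or is not essentially bounded. Then $X_i$ is asymptotically independent of every other coordinate.
\item[(ii)] Suppose that $|J|=d$ and that, for some $\tau\in(0,2)$, the function $-\log\bar F_j$ is regularly varying with index $\tau$ for every $j\in J$. Then $\pi_J(p)\le p^{\,d^{\tau/2}+o(1)}$ as $p\to0$.
\end{enumerate}
\end{proposition}

For $d=2$, the exponent in (ii) is the one found by \citet{huser2017} for uncorrelated normal variables with a common Weibull-type scale.

\begin{remark}
The condition on $\sigma_i$ in (i) cannot be removed. For $X_j=2Z+e^{-|Z|}\E_j$, Step 1 of Appendix~\ref{app:heads} shows that $\Pb(X_1>u)\sim\Pb(2Z>u)$. On the event $\{2Z>u+u^{-2}\}$, both $X_1$ and $X_2$ exceed $u$ with conditional probability tending to $1$. Hence $\pi_{\{1,2\}}(p)\sim p$.
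\end{remark}

\section{Conclusion}\label{sec:ccl}
With a piecewise linear, softplus or log-variance decoder, a Gaussian VAE has marginal tails of Gaussian, exponential or lognormal type, and we have given an equivalent in each case. For the Standard VAE, leaving the Gaussian class imposes a bound on extremal dependence that no amount of width, depth or latent dimension can lift. This supports the choice made by \citet{lafon2023} to generate one radius common to all coordinates.

Our statements are asymptotic for a fixed network, and we do not estimate the level at which the equivalents become accurate. They are also specific to a single latent layer. Indeed, if $W$ has a tail of type \eqref{eq:typeE}, then $e^W$ is regularly varying with tail index $1/\kappa$. By the lemma of \citet{breiman1965}, so is $e^W\E$ for an independent normal $\E$. A second stochastic layer can thus produce heavy tails, and a classification for hierarchical VAEs is a natural next step.

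\appendix

\section{Additional Notions}\label{app:notions}
In the appendices, $K$, $\delta$ and $c$ are positive constants that may change from line to line. They do not depend on the large parameter or on the variables of integration. A function that is affine on a polyhedron is extended affinely to $\R^n$ while we work on that polyhedron.

\subsection{Polyhedra}\label{app:poly}
Let $Q=\{\bx:\mathbf A\bx\le\mathbf b\}$ be nonempty, with recession cone $C=\{\by:\mathbf A\by\le0\}$. We use the following standard facts \citep[see][for background]{rockafellar1970}.
\begin{itemize}
\item[(P1)] An affine function $\ell$ is bounded above on $Q$ if and only if $\nabla\ell\cdot\by\le0$ on $C$. It then attains its maximum on a face. If $\bz_i\in Q$ and $t_i\to\infty$, every limit point of $\bz_i/t_i$ lies in $C$. Affine images of $Q$ are polyhedra, hence closed.
\item[(P2)] If $\bv=\Pi_C(\ba)$, then $(\ba-\bv)\cdot\bv=0$ and $(\ba-\bv)\cdot\by\le0$ on $C$. In particular, $\ba\cdot\by\le\|\bv\|\,\|\by\|$ on $C$.
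\item[(P3)] For all $\bx\in\R^n$, $\dist(\bx,Q)\le K\|(\mathbf A\bx-\mathbf b)_+\|$ \citep{hoffman1952}.
\item[(P4)] Let $\bv\in C$. The polyhedron $Q+\R\bv$ is defined by the inequalities of $Q$ whose normals are orthogonal to $\bv$. It contains $Q-t\bv$, and the two sets agree on any fixed ball for large $t$. If a face $F$ of $Q$ satisfies $F+\bv\subset F$, then $F+\R\bv$ has the same dimension as $F$.
\end{itemize}

\subsection{Gaussian Estimates}
Let $\varphi_n$ be the standard normal density on $\R^n$ and $\bPhi$ the standard normal survival function. We use the bounds
\[
\bPhi(h)\le e^{a^2/2-ah}\quad(a\ge0),\qquad \bPhi(h)\le\varphi_1(h)/h\quad(h>0),
\]
the second being an equivalence as $h\to\infty$. A standard normal vector $\mathbf G$ satisfies $\log\Pb(\|\mathbf G\|>t)\sim-t^2/2$. Hence, if $\mu$ is Lipschitz and $\sigma$ is bounded on a set $Q$, then for large $u$
\begin{equation}\label{eq:subG}
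\Pb(|\mu(\bZ)|>u)\le e^{-\delta u^2},\qquad \Pb(\bZ\in Q,\ X>u)\le e^{-\delta u^2}.
\end{equation}
The Gaussian isoperimetric inequality \citep{borell1975} states that $\Pb(\bZ\in A)=\bPhi(y)$ implies $\Pb(\dist(\bZ,A)\le1)\ge\bPhi(y-1)$.

\subsection{Laplace's Method on a Polyhedron}
We need a version of Laplace's method with two speeds, $t^2$ and $t$.

\begin{lemma}\label{lem:laplace}
Let $D\subset\R^n$ be an $n$-dimensional polyhedron and let $\ell_1,\ell_2$ be affine. Assume that $\min_D\ell_1=0$, attained on the face $F_1$, and that $\min_{F_1}\ell_2=0$, attained on the face $F_2$. Let $f_t:D\to[0,\infty)$ be measurable functions such that:
\begin{enumerate}
\item[(a)] $f_t(\bx)\le K\exp\big(-\delta t^2\ell_1(\bx)-t\ell_2(\bx)-\delta\|\bx\|^2\big)$ for large $t$;
\item[(b)] for some continuous $f>0$, we have $f_t(\bx_t)\,e^{t^2\ell_1(\bx_t)+t\ell_2(\bx_t)}\to f(\bx)$ whenever $\bx_t\in D$, $\bx_t\to\bx\in F_2$ and $t^2\ell_1(\bx_t)$ stays bounded.
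\end{enumerate}
Then $\int_Df_t\sim c\,t^{-\codim F_1-\codim F_2}$ as $t\to\infty$, with $c\in(0,\infty)$.
\end{lemma}

\begin{proof}
Let $V_2$ be the orthogonal complement of the direction space of $F_1$. Let $V_1$ be the orthogonal complement of the direction space of $F_2$ within that of $F_1$. Substitute
\[
\bx=\bx_0+\bx_1/t+\bx_2/t^2,\qquad \bx_0\in\operatorname{aff}F_2,\quad \bx_1\in V_1,\quad \bx_2\in V_2 .
\]
The Jacobian is $t^{-\dim V_1-2\dim V_2}=t^{-\codim F_1-\codim F_2}$. Spaces of dimension zero carry the unit mass.

We first dominate the integrand. For $\bx\in D$, (P3) gives
\[
\|\bx_2\|/t^2\le\dist(\bx,F_1)\le K\ell_1(\bx),\qquad
\|\bx_1\|/t\le\dist(\bx,F_2)\le K\big(\ell_1(\bx)+|\ell_2(\bx)|\big).
\]
Since $\ell_2\ge0$ on $F_1$, the first bound also gives $\ell_2\ge-K\ell_1$ on $D$, so that $\ell_2\ge|\ell_2|-2K\ell_1$. For large $t$ it follows that
\[
\delta t^2\ell_1(\bx)+t\ell_2(\bx)\ge\tfrac\delta2t^2\ell_1(\bx)+t|\ell_2(\bx)|\ge\delta'(\|\bx_1\|+\|\bx_2\|)
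\]
with $\delta'>0$. By orthogonality, $\|\bx\|\ge\|\bx_0\|-K$. Thus (a) bounds $f_t\mathbf 1_D$ by a fixed integrable function of $(\bx_0,\bx_1,\bx_2)$.

We next find the limit of $\mathbf 1_D$. Let $h\ge0$ be one of the affine inequalities defining $D$, with $h\not\equiv0$. There are three cases.
\begin{itemize}
\item If $h$ vanishes on $F_1$, then $t^2h(\bx)=\nabla h\cdot\bx_2$.
\item If $h$ vanishes on $F_2$ but not on all of $F_1$, then $th(\bx)\to\nabla h\cdot\bx_1$, which is a nonzero linear form on $V_1$.
\item Otherwise $h(\bx)\to h(\bx_0)$, which is nonzero for almost every $\bx_0$.
\end{itemize}
So $\mathbf 1_D$ converges almost everywhere to the indicator of $F_2\times C_1\times C_2$, where the cones $C_2\subset V_2$ and $C_1\subset V_1$ are defined by the inequalities of the first and second kind respectively. Both cones have nonempty interior. Indeed, the inequalities of the first kind are strict at an interior point of $D$, and those of the second kind are strict at a relative interior point of $F_1$.

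Finally, $t^2\ell_1(\bx)=\nabla\ell_1\cdot\bx_2$ and $t\ell_2(\bx)\to\nabla\ell_2\cdot\bx_1$. By (b) and dominated convergence, the lemma holds with
\[
c=\int_{F_2}f(\bx_0)\,d\bx_0\int_{C_1}e^{-\nabla\ell_2\cdot\bx_1}\,d\bx_1\int_{C_2}e^{-\nabla\ell_1\cdot\bx_2}\,d\bx_2\in(0,\infty).\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We estimate, cell by cell,
\[
I_Q(u)=\Pb(\bZ\in Q,\ X>u)=\int_Q\varphi_n(\bz)\,\bPhi\Big(\frac{u-\mu(\bz)}{\sigma(\bz)}\Big)\,d\bz .
\]
The integrand is set to $0$ on the null set where $\sigma=0$. For later use, the two lemmas below allow $\sigma=\psi(g)$ as in Section~\ref{sec:other}. The Standard VAE is the case where $\psi$ is the identity and $g=\sigma$.

\step{Step 1: Cells with bounded standard deviation.}

\begin{lemma}\label{lem:bounded}
Let $Q$ be an $n$-dimensional polyhedron on which $\mu$ and $g$ are affine, and let $\psi$ be the identity, the softplus or the exponential.
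\begin{enumerate}
\item[(a)] If $g$ is bounded on $Q$, then $I_Q(u)\sim c\,u^{-k_Q}\exp\big(-(u-\beta_Q)^2/(2\rho_Q^2)\big)$, with the constants \eqref{eq:constG}.
\item[(b)] If $\mu$ is unbounded above on $Q$, the same equivalent holds for $\Pb(\bZ\in Q,\ \mu(\bZ)>u)$, with the constants \eqref{eq:constG} computed for $\sigma\equiv0$. In this case $k_Q\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho$ and $\beta$ for $\rho_Q$ and $\beta_Q$. Put $\bv=\Pi_C(\nabla\mu)$, $\nu(\bx)=\mu(\bx)-\bv\cdot\bx$ and $t=u/\rho^2$, and substitute $\bz=t\bv+\bx$. By (P1) and (P2), $\nu$ is invariant under translation by $\bv$ and bounded above on $Q+\R\bv$. Moreover,
\begin{equation}\label{eq:shift}
u-\mu(\bz)=t\sigma_Q^2-\mu(\bx),\qquad
\varphi_n(\bz)=\varphi_n(\bx)\,e^{-t^2\|\bv\|^2/2-t\bv\cdot\bx}.
\end{equation}

(a) Since $g$ is bounded on $Q$, it is also invariant under translation by $\bv$. The argument of $\bPhi$ is therefore $h=(t\sigma_Q^2-\mu(\bx))/\sigma(\bx)$. Taking $a=t\sigma(\bx)$ in the bound $\bPhi(h)\le e^{a^2/2-ah}$ gives
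\[
\varphi_n(\bz)\bPhi(h)\le\varphi_n(\bx)\,e^{-t^2\rho^2/2+t\nu(\bx)} .
\]
For large $t$, the region $\{\mu(\bx)>t\sigma_Q^2/2\}$ lies in $\{\|\bx\|\ge\delta t\}$. It thus contributes at most $e^{-t^2\rho^2/2-\delta t^2}$, which is negligible. Outside this region, $h\ge t\sigma_Q/2$, and so $\bPhi(h)\le Kt^{-1}e^{-h^2/2}$.

Expanding the squares gives
\begin{equation}\label{eq:square}
\frac{\|\bz\|^2+h^2}2=\frac{t^2\rho^2}2-t\nu(\bx)+\frac{\|\bx\|^2}2+\frac{\mu(\bx)^2}{2\sigma_Q^2}+\Big(t-\frac{\mu(\bx)}{\sigma_Q^2}\Big)^2W(\bx),
\end{equation}
where $W=\frac12\sigma_Q^4(\sigma^{-2}-\sigma_Q^{-2})$. With $g_Q=\max_Qg$, set
\[
D=Q+\R\bv,\qquad \ell_1=\sigma_Q\psi'(g_Q)\,(g_Q-g),\qquad \ell_2=\beta-\nu .
\]
The function $s\mapsto s^{-2}$ is convex, and $\psi'$ has a positive minimum on the compact set $g(Q)$. Hence $W\ge\sigma_Q(\sigma_Q-\sigma)\ge\delta\ell_1$ on $D$. Also $W=\ell_1+O(\ell_1^2)$ as $\ell_1\to0$. Define
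\[
f_t(\bx)=t\,e^{t^2\rho^2/2-t\beta}\,\varphi_n(\bz)\bPhi(h)\,\mathbf 1\{\bx\in Q-t\bv,\ \mu(\bx)\le t\sigma_Q^2/2\}.
\]
On the support of $f_t$, the last term of \eqref{eq:square} is at least $t^2W/4$, which gives condition (a) of Lemma~\ref{lem:laplace}. Along the points $\bx_t$ of condition (b), this term equals $t^2\ell_1(\bx_t)+o(1)$, the ratio $h/t$ tends to $\sigma_Q$, and the indicator is eventually $1$ by (P4). So (b) holds, with $f$ proportional to $\exp(-\|\bx\|^2/2-\mu(\bx)^2/(2\sigma_Q^2))$.

The faces of $D$ in Lemma~\ref{lem:laplace} are $F_1+\R\bv$ and $F_2+\R\bv$. By (P4) they have the same dimensions as $F_1$ and $F_2$. We obtain $I_Q(u)\sim c\,t^{-k_Q}e^{-t^2\rho^2/2+t\beta}$, which is the claim.

(b) Here $\bv\ne0$ by (P1) and (P2), $\sigma_Q=0$ and $F_1=Q$. By \eqref{eq:shift}, the probability equals
\[
e^{-t^2\rho^2/2+t\beta}\int_{(Q-t\bv)\cap\{\mu\ge0\}}e^{-t\ell_2(\bx)}\varphi_n(\bx)\,d\bx,\qquad \ell_2=\mu+(\beta-\nu).
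\]
On the $n$-dimensional polyhedron $D=(Q+\R\bv)\cap\{\mu\ge0\}$, the function $\ell_2$ is nonnegative. It vanishes exactly on $(F_2+\R\bv)\cap\{\mu=0\}$. Since $\mu$ increases strictly along $\bv$, this face is nonempty and has codimension $1+\codim F_2=k_Q$. In particular $k_Q\le n$. Lemma~\ref{lem:laplace} with $\ell_1=0$ concludes the proof.
\end{proof}

\step{Step 2: Cells with unbounded standard deviation.}
We treat several coordinates at once, in view of Theorem~\ref{thm:joint}.

\begin{lemma}\label{lem:unbounded}
Let $J$ be a nonempty set of indices and let $\psi$ be the identity or the softplus. Let $Q$ be an $n$-dimensional polyhedron on which, for each $j\in J$, $\mu_j$ is affine and $g_j$ is affine, nonnegative and unbounded. Let
\[
u_j=a_jt^2+a_j't+\varepsilon_j(t),\qquad a_j>0,\quad a_j'\in\R,\quad \varepsilon_j(t)=O(\log t).
\]
With $\bs_j=\nabla g_j$, define
\[
\Psi(\by)=\frac{\|\by\|^2}2+\sum_{j\in J}\frac{a_j^2}{2(\bs_j\cdot\by)_+^2},\qquad A=\min_C\Psi .
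\]
Then $A<\infty$, and there are $c>0$, $q\in\{0,\dots,n-1\}$ and real numbers $B$ and $\lambda_j$ such that, as $t\to\infty$,
\[
\Pb(\bZ\in Q,\ X_j>u_j\text{ for all }j\in J)\sim c\,t^{-|J|-q}\exp\Big(-At^2+Bt-\sum_{j\in J}\lambda_j\varepsilon_j(t)\Big).
\]
\end{lemma}

\begin{proof}
By (P1), each form $\bs_j\cdot\by$ is nonnegative on $C$ and positive at some point of $C$. At the sum of these points, $\Psi$ is finite. The function $\Psi-\|\cdot\|^2/2$ is convex and lower semicontinuous. So $\Psi$ has a unique minimizer $\by^*$ on $C$, which is nonzero, and
\[
\Psi(\by)\ge A+\|\by-\by^*\|^2/2\qquad\text{on }C .
\]
Since $C$ is a cone, $\bze=\nabla\Psi(\by^*)$ satisfies $\bze\cdot\by^*=0$ and $\bze\cdot\by\ge0$ on $C$. Hence $\bze\cdot\bx$ attains its minimum $\zeta_0$ over $Q$ on a face $F$, and $F+\by^*\subset F$. We set $q=\codim F\le n-1$.

The probability to estimate is $\int_Q\varphi_n(\bz)\prod_j\bPhi(h_j)\,d\bz$, where $h_j=(u_j-\mu_j(\bz))/\sigma_j(\bz)$. Fix a small $\delta_0>0$. We first discard the region $\|\bz-t\by^*\|\ge\delta_0t$. Suppose that $\bz\in Q$ and $\bz/t\to\by$ along a sequence $t\to\infty$. Then $\by\in C$ and $h_j/t\to a_j/(\bs_j\cdot\by)\in(0,\infty]$, because $\sigma_j-g_j$ is bounded on $Q$. By compactness, for any fixed $R$ and all large $t$,
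\[
\|\bz\|^2/2+\sum_j(h_j)_+^2/2\ge(A+\delta_0^2/3)\,t^2
\qquad\text{if }\bz\in Q,\ \|\bz\|\le Rt,\ \|\bz-t\by^*\|\ge\delta_0t .
\]
We use $\bPhi(h)\le e^{-h_+^2/2}$ on this set, and we choose $R$ with $R^2/2>A+\delta_0^2$ to control $\Pb(\|\bZ\|>Rt)$. The discarded region then contributes $O(e^{-(A+\delta_0^2/4)t^2})$, which is negligible.

Now let $\bz=t\by^*+\bx$ with $\|\bx\|\le\delta_0t$. If $\delta_0$ is small enough, $g_j(\bz)/t$ and $h_j/t$ stay between two positive constants. In the softplus case $\sigma_j=g_j+O(e^{-\delta t})$, so replacing $\sigma_j$ by $g_j$ changes $h_j^2$ by $o(1)$ uniformly. We may thus assume that $\sigma_j=g_j$. Then $\|\bz\|^2/2+\sum_jh_j^2/2=G_t(\bx)$, where
\begin{align*}
G_t(\bx)&=t^2H\big(\by^*+\bx/t,\ 1/t,\ (u_j/t^2)_{j\in J}\big),\\
H(\by,\tau,\tilde\ba)&=\frac{\|\by\|^2}2+\frac12\sum_{j\in J}\Big(\frac{\tilde a_j-\tau\nabla\mu_j\cdot\by-\tau^2\mu_j(0)}{\bs_j\cdot\by+\tau g_j(0)}\Big)^2 .
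\end{align*}
The function $H$ is smooth near $(\by^*,0,\ba)$, and $H(\cdot,0,\ba)=\Psi$ near $\by^*$. Evaluate derivatives at $(\by^*,0,\ba)$, and put $\lambda_j=\partial H/\partial\tilde a_j$ and $B_0=\partial H/\partial\tau+\sum_j\lambda_ja_j'$. Taylor's formula gives, for some constants $B_1$ and $\bze'$,
\[
G_t(0)=At^2+B_0t+B_1+\sum_j\lambda_j\varepsilon_j(t)+o(1),\qquad \nabla G_t(0)=t\bze+\bze'+o(1).
\]
The Hessian of $G_t$ converges locally uniformly to $\nabla^2\Psi(\by^*)\succeq\mathbf I_n$. If $\delta_0$ is small and $t$ is large, it is at least $\mathbf I_n/2$ on the whole ball $\|\bx\|\le\delta_0t$. Consequently $G_t(\bx)-G_t(0)-t\bze\cdot\bx$ converges locally uniformly to a quadratic polynomial, and it is at least $\|\bx\|^2/4-K\|\bx\|$ on this ball. The factors $t\,\bPhi(h_j)e^{h_j^2/2}$ are bounded on the ball and converge locally uniformly to positive constants.

By (P4), Lemma~\ref{lem:laplace} therefore applies with $D=Q+\R\by^*$, $\ell_1=0$, $\ell_2(\bx)=\bze\cdot\bx-\zeta_0$ and
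\[
f_t(\bx)=t^{|J|}e^{G_t(0)+t\zeta_0}\,\varphi_n(\bz)\prod_j\bPhi(h_j)\ \mathbf 1\{\bx\in Q-t\by^*,\ \|\bx\|\le\delta_0t\}.
\]
It yields the result with $B=-B_0-\zeta_0$.
\end{proof}

\step{Step 3: Computation of the constants and summation.}
Apply Lemma~\ref{lem:unbounded} to one coordinate, with $u=t^2$. Let $\bv=\Pi_C(\bs)$ and $\kappa_Q=\|\bv\|$. By (P2), for $\by\in C$,
\[
\Psi(\by)\ge\frac{\|\by\|^2}2+\frac1{2\kappa_Q^2\|\by\|^2}\ge\frac1{\kappa_Q},
\]
with equality at $\by^*=\kappa_Q^{-3/2}\bv$. Since $\bs\cdot\by^*=\kappa_Q^{1/2}$, we find
\[
A=1/\kappa_Q,\qquad \bze=\kappa_Q^{-3/2}(\bv-\bs),\qquad B_0=-\kappa_Q^{-5/2}\,\nabla\mu\cdot\bv-\kappa_Q^{-3/2}g(0).
\]
Thus the face $F$ is the one in \eqref{eq:constE}, $B=b_Q$ and $1+q=k_Q$. This gives
\[
I_Q(u)\sim c\,u^{-k_Q/2}\exp\big(-u/\kappa_Q+b_Q\sqrt u\big).
\]
The probability $\Pb(X>u)$ is the finite sum of the $I_Q(u)$. If $\sigma$ is bounded, Lemma~\ref{lem:bounded}(a) applies to every cell. If it is not, the cells on which it is bounded are negligible by \eqref{eq:subG}. In both cases the dominant terms are those with the lexicographically largest triple, and their positive constants add up. This proves (i) and (ii).

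\step{Step 4: All parameters occur.}
For $0\le q_1\le q_2\le n$, take
\[
\sigma(\bz)=\rho\max\Big(\frac12,\ 1-\sum_{i\le q_1}|z_i|\Big),\qquad \mu(\bz)=\beta-\sum_{q_1<i\le q_2}|z_i| .
\]
The cells are the orthants, cut along $\sum_{i\le q_1}|z_i|=1/2$. Since $\mu$ is bounded above, $\bv=0$ on each of them. The dominant cells contain the origin and have $\codim F_1=q_1$ and $\codim F_2=q_2$. We obtain the triple $(\rho,\beta,1+q_1+q_2)$, whose last entry takes all values from $1$ to $2n+1$.

For $1\le k\le n$ and $a\in\R$, take
\[
\sigma(\bz)=1+\kappa\Big(z_1-\sum_{2\le i\le k}|z_i|\Big)_+,\qquad \mu(\bz)=az_1 .
\]
The cells on which $\sigma$ is unbounded are obtained by fixing the signs of $z_2,\dots,z_k$ in the set $\{z_1\ge\sum_{2\le i\le k}|z_i|\}$. On each of them, $\bv=(\kappa,0,\dots,0)$ and $F=Q\cap\{z_2=\dots=z_k=0\}$. We obtain the triple $(\kappa,\kappa^{-3/2}(a+1),k)$, which completes the proof. \qed

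\subsection{Proof of Corollary \ref{cor:gumbel}}\label{app:gumbel}
Write the right-hand side of \eqref{eq:typeG} or \eqref{eq:typeE} as $e^{-V(u)}$. Then $V'(u)\sim1/s(u)$, where $s$ is regularly varying and $s(u)=o(u)$. By the mean value theorem, $V(u+xs(u))-V(u)\to x$, which gives \eqref{eq:gumbel}. \qed

\subsection{Proof of Theorem \ref{thm:eta}}
Let $J_1$ be the set of $j\in J$ with $\sigma_j$ unbounded, and let $J_0=J\setminus J_1$. Put $t=\sqrt{2\log(1/p)}$. By Theorem~\ref{thm:main}, $u_j(p)\sim\kappa_jt^2/2$ for $j\in J_1$ and $u_j(p)\sim\rho_jt$ for $j\in J_0$.

\step{Step 1: A formula for $\eta_J$.}
For a cell $Q$, let $S_Q$ be the set of $(\by,\be)\in C\times\R^J$ for which there is $\bx\in Q$ such that
\begin{equation}\label{eq:constraints}
(\nabla\sigma_j\cdot\by)\,e_j\ge\kappa_j/2\quad(j\in J_1),\qquad
\nabla\mu_j\cdot\by+\sigma_j(\bx)\,e_j\ge\rho_j\quad(j\in J_0).
\end{equation}
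The set $\{(\sigma_j(\bx))_{j\in J_0}:\bx\in Q\}$ is compact by (P1), so $S_Q$ is closed. Let $\gamma_Q$ be the minimum of $\|\by\|^2+\|\be\|^2$ on $S_Q$, or $\infty$ if $S_Q$ is empty. Let $\Omega_t\subset Q\times\R^J$ be the set of values of $(\bZ,(\E_j)_{j\in J})$ for which $X_j>u_j(p)$ for all $j\in J$.

As $t\to\infty$, every limit of points of $\Omega_t/t$ belongs to $S_Q$. To see this, divide the inequality $X_j>u_j(p)$ by $t^2$ for $j\in J_1$ and by $t$ for $j\in J_0$, and use (P1) and the compactness above. Hence, for $0<\gamma<\gamma_Q$ and large $t$, the set $\Omega_t$ lies outside the ball of radius $t\sqrt\gamma$. Its probability is then at most $p^{\gamma+o(1)}$.

Conversely, let $(\by,\be,\bx)$ satisfy \eqref{eq:constraints} and let $a>1$. Choose a small closed ball $U\subset Q$ near $\bx$ such that $a(\nabla\mu_j\cdot\by+\sigma_j(\bx')e_j)>\rho_j$ for all $\bx'\in U$ and $j\in J_0$. For these $j$ we have $\nabla\sigma_j\cdot\by=0$. It follows that, for large $t$,
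\[
(at\by+U)\times(at\be+[0,1]^J)\subset\Omega_t .
\]
The left-hand set has probability $p^{a^2(\|\by\|^2+\|\be\|^2)+o(1)}$. Letting $a\downarrow1$ and summing over the cells, we conclude that $\eta_J$ exists and that $1/\eta_J=\min_Q\gamma_Q$.

\step{Step 2: The bounds.}
Let $(\by,\be)\in S_Q$. For $j\in J_1$, (P1) and (P2) give $0\le\nabla\sigma_j\cdot\by\le\kappa_j\|\by\|$, and hence $e_j^2\ge1/(4\|\by\|^2)$. For $j\in J_0$, let $\bv_j=\Pi_C(\nabla\mu_j)$ and $\sigma_{j,Q}=\max_Q\sigma_j$. Since $\|\bv_j\|^2+\sigma_{j,Q}^2\le\rho_j^2$, we have
\begin{equation}\label{eq:cs}
\rho_j\le\|\bv_j\|\,\|\by\|+\sigma_{j,Q}|e_j|\le\rho_j\big(\|\by\|^2+e_j^2\big)^{1/2}.
\end{equation}
Suppose that $r\ge1$. Put $R=\|\by\|^2$ if $r=d$. Otherwise put $R=\|\by\|^2+e_i^2$ for some $i\in J_0$, so that $R\ge1$ by \eqref{eq:cs}. In both cases,
\[
\|\by\|^2+\|\be\|^2\ge R+\frac r{4R}.
\]
The minimum of the right-hand side over $R>0$ is $\sqrt r$, attained at $R=\sqrt r/2$. Its minimum over $R\ge1$ is $\sqrt r$ if $r\ge4$, and $1+r/4$ otherwise. This proves \eqref{eq:eta}, and the bound is smaller than $1$.

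Suppose now that $r=0$ and that $\|\by\|^2+\|\be\|^2\le1$. Applying \eqref{eq:cs} to two distinct indices forces $\be=0$. Then \eqref{eq:cs} gives $\rho_j\le\|\bv_j\|$, which contradicts $\sigma_{j,Q}>0$. So $\gamma_Q>1$ for every cell, and again $\eta_J<1$. In particular all pairs are asymptotically independent, which gives the angular measure.

\step{Step 3: Sharpness.}
Let $n=1$ and $\epsilon>0$. Take $X_j=(1+|Z|)\E_j$ for $j\in J_1$ and $X_j=Z+\epsilon\E_j$ for $j\in J_0$, so that $\kappa_j=1$ and $\rho_j^2=1+\epsilon^2$. On the cell $[0,\infty)$, choose $y>0$, $e_j=1/(2y)$ for $j\in J_1$, and $e_j=0$ for $j\in J_0$. The constraints \eqref{eq:constraints} hold for every $y$ if $r=d$, and for $y^2\ge1+\epsilon^2$ otherwise. For these $y$ we get $1/\eta_J\le y^2+r/(4y^2)$. It remains to minimize over $y$ and let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:joint}}
\step{Step 1: The joint tail.}
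Put $t=\sqrt{\log(1/p)}$ and $u_j=u_j(p^{w_j})$. By \eqref{eq:typeE},
\[
u_j/\kappa_j-b_j\sqrt{u_j}+(k_j/2)\log u_j=w_jt^2+\log c_j+o(1).
\]
This first gives $\sqrt{u_j}=t\sqrt{\kappa_jw_j}+\kappa_jb_j/2+o(1)$. Substituting back, we find constants $a_j'$ and $a_j''$ such that
\[
u_j=\kappa_jw_jt^2+a_j't-\kappa_jk_j\log t+a_j''+o(1).
\]
Let $\bth$ be a unit vector in the recession cone $C$ of a cell $Q$. Since $\sigma_j$ is Lipschitz, $\nabla\sigma_j\cdot\bth=\kappa_j\omega_j(\bth)$. The recession cones of the cells cover $\R^n$ by (P1).

If all $\sigma_j$, $j\in J$, are unbounded on $Q$, then by Lemma~\ref{lem:unbounded} the contribution of $Q$ to $\pi_J(p;\bw)$ is equivalent to $c\,t^{2\gamma}e^{-At^2+Bt}$ for some $\gamma$ and $B$. Here
\[
A=\min_{\bth\in C,\ \|\bth\|=1}\ \min_{R>0}\Big(\frac{R^2}2+\frac1{2R^2}\sum_j\frac{w_j^2}{\omega_j(\bth)^2}\Big)
=\min_{\bth\in C,\ \|\bth\|=1}\Big(\sum_j\frac{w_j^2}{\omega_j(\bth)^2}\Big)^{1/2}.
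\]
If some $\sigma_j$ is bounded on $Q$, then $\omega_j$ vanishes on $C$, and the contribution of $Q$ is at most $e^{-\delta t^4}$ by \eqref{eq:subG}. Summing over the cells proves (i).

\step{Step 2: The attainable exponents.}
By \eqref{eq:Lambda}, the function $M$ of a VAE is an infimum of linear forms whose coefficients are all at least $1$. So it has the three stated properties, and these pass to limits.

Conversely, let $M$ have these properties. Take a dense sequence $(\bx^{(l)})$ in $(0,\infty)^J$, and let $\mathbf b^{(l)}$ be a supergradient of $M$ at $\bx^{(l)}$. By homogeneity, $M(\bx)\le\mathbf b^{(l)}\cdot\bx$ for all $\bx$, with equality at $\bx^{(l)}$. Since $M(\bx)\ge\sum_jx_j$, every $b_j^{(l)}$ is at least $1$. The functions $M_N(\bx)=\min_{l\le N}\mathbf b^{(l)}\cdot\bx$ decrease to a concave, hence continuous, function that agrees with $M$ on a dense set. By Dini's theorem, $M_N\to M$ locally uniformly.

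It remains to realize $M_N$. Let $a_j^{(l)}=(b_j^{(l)})^{-1/2}\in(0,1]$ for $l\le N$, and let $\ba^{(N+1)},\dots,\ba^{(N+|J|)}$ be the canonical basis of $\R^J$. Choose distinct unit vectors $\bth_1,\dots,\bth_{N+|J|}$ in $\R^2$, with unit normals $\bth_l^\perp$, and set
\[
T_l(\bz)=\big(\bth_l\cdot\bz-L\,|\bth_l^\perp\cdot\bz|\big)_+,\qquad
\sigma_j=1+\sum_la_j^{(l)}T_l,\qquad \mu_j=0 .
\]
For large $L$, the sets $\{T_l>0\}$ are disjoint. On the unit circle, $T_l\le1$, with equality at $\bth_l$. Thus $\kappa_j=1$ for every $j$, thanks to the basis vectors. The directions attached to the basis vectors give an infinite value in \eqref{eq:Lambda}, because $|J|\ge2$. Therefore $\Lambda_J(\bw)^2=\min_{l\le N}\sum_jb_j^{(l)}w_j^2$, as required. \qed

\subsection{Proof of Proposition \ref{prop:heads}}\label{app:heads}
Choose cells on which $\mu$ and $g$ are affine and $g$ has constant sign.

\step{Step 1: The function $g$ is bounded above.}
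It suffices to show that each $I_Q$ has an equivalent of the form \eqref{eq:typeG}. Let $g_Q=\max_Qg$ and $Q_1=Q\cap\{g\ge g_Q-1\}$. This polyhedron has dimension $n$ and recession cone $C_1=\{\by\in C:\nabla g\cdot\by\ge0\}$. Lemma~\ref{lem:bounded}(a) applies to $Q_1$, with
\[
\rho_{Q_1}^2=\|\bv_1\|^2+\psi(g_Q)^2,\qquad \bv_1=\Pi_{C_1}(\nabla\mu).
\]
A point $\bz\in Q$ with $g(\bz)\ge-\sqrt u$ violates the inequalities defining $C_1$ by at most $K\sqrt u$. By (P3) and (P2), it satisfies $\mu(\bz)\le\|\bv_1\|\,\|\bz\|+K\sqrt u$. Hence each of the two events
\[
\{\bZ\in Q\setminus Q_1,\ g(\bZ)\ge-\sqrt u,\ X>u\},\qquad
\{\bZ\in Q,\ g(\bZ)\ge-\sqrt u,\ \mu(\bZ)>u\}
\]
implies $\tilde\rho\,\|(\bZ,\E)\|\ge u-K\sqrt u$, where $\tilde\rho^{\,2}=\|\bv_1\|^2+\psi(g_Q-1)^2<\rho_{Q_1}^2$. Both events therefore have probability $o(I_{Q_1}(u))$.

If $g(\bZ)<-\sqrt u$, then $\sigma(\bZ)\le e^{-\sqrt u}$. In that case $|X-\mu(\bZ)|\le u^{-2}$ unless $|\E|>u^{-2}e^{\sqrt u}$, an event whose probability is also $o(I_{Q_1}(u))$. With $T(u)=\Pb(\bZ\in Q,\ \mu(\bZ)>u)$, we have shown that
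\[
T(u+u^{-2})-o(I_{Q_1}(u))\le I_Q(u)-I_{Q_1}(u)\le T(u-u^{-2})+o(I_{Q_1}(u)).
\]
Either $T$ vanishes for large $u$, or Lemma~\ref{lem:bounded}(b) applies and $T(u\pm u^{-2})\sim T(u)$. In both cases $I_Q\sim I_{Q_1}+T$, which has the required form.

\step{Step 2: Softplus with $g$ unbounded above.}
The cells on which $g$ is bounded above are negligible by \eqref{eq:subG}. On the other cells $g\ge0$, so Lemma~\ref{lem:unbounded} and Step 3 of Appendix~\ref{app:main} apply unchanged.

\step{Step 3: Log-variance with $g$ unbounded above.}
Apply Lemma~\ref{lem:bounded}(b) with $g$ in place of $\mu$, and sum over the cells. We obtain $\rho>0$, $\beta\in\R$ and $k\in\{1,\dots,n\}$ such that
\[
T(x):=\Pb(g(\bZ)>x)\sim c\,x^{-k}e^{-(x-\beta)^2/(2\rho^2)}.
\]
Let $Y=e^{g(\bZ)}\E$, so that $\Pb(Y>u)=\int_0^\infty\varphi_1(y)\,T(\log u-\log y)\,dy$. The ranges $y<1$ and $y>\lambda^2$ contribute at most $T(\log u)$ and $e^{-\lambda^4/2}$. Both are negligible compared with the right-hand side of \eqref{eq:typeL}. Uniformly in $y\in[1,\lambda^2]$, the integrand is equivalent to
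\[
c\,\lambda^{-k}\exp\Big(-\frac{\rho^2\lambda^2}2+\lambda\log y-\frac{y^2}2-\frac{(\log y)^2}{2\rho^2}\Big).
\]
Put $y=\sqrt\lambda+x$. The quantity
\[
\lambda\log y-\frac{y^2}2-\frac\lambda2(\log\lambda-1)=\lambda\log\Big(1+\frac x{\sqrt\lambda}\Big)-x\sqrt\lambda-\frac{x^2}2
\]
is at most $-x^2/2$ and tends to $-x^2$. The difference $(\log y)^2-(\log\sqrt\lambda)^2$ tends to $0$ for fixed $x$. Its absolute value is at most $|x|$, because $(\log y)^2$ is $1$-Lipschitz on $[1,\infty)$. Dominated convergence gives \eqref{eq:typeL} for $Y$.

Write the right-hand side of \eqref{eq:typeL} as $e^{-V(u)}$. Then $V'(u)\sim(\log u)/(\rho^2u)$, so that $\Pb(Y>u\pm\sqrt u)\sim\Pb(Y>u)$. Moreover, $\Pb(|\mu(\bZ)|>\sqrt u)\le e^{-\delta u}$ is negligible. Hence \eqref{eq:typeL} holds for $X=\mu(\bZ)+Y$.

In all three cases, the argument of Appendix~\ref{app:gumbel} gives $\xi=0$. In the last one, $s(u)=\rho^2u/\log u$. \qed

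\subsection{Proof of Proposition \ref{prop:general}}
If $d$ independent standard normal variables all exceed $h$, their sum exceeds $dh$. Hence $\bPhi(h)^d\le\bPhi(h\sqrt d)$ for every real $h$. With $h(\bZ)=(u-\mu(\bZ))/\sigma(\bZ)$, this gives
\begin{equation}\label{eq:power}
\Eb\big[\bPhi(h(\bZ))^d\big]\le\Pb\big(X+(\sqrt d-1)\mu(\bZ)>u\sqrt d\big).
\end{equation}
Let $h_j$ denote this function for the coordinate $j$ at the level $u_j(p)$. By conditional independence and H\"older's inequality,
\begin{equation}\label{eq:holder}
\pi_J(p)\le\prod_{j\in J}\Eb\big[\bPhi(h_j(\bZ))^d\big]^{1/d},\qquad d=|J| .
\end{equation}

\step{Step 1: Proof of (i).}
Take $d=2$. Since $\Eb[\bPhi(h_j(\bZ))^2]\le p$ for every $j$, it suffices to show that $\Eb[\bPhi(h(\bZ))^2]=o(\bar F(u))$ for the coordinate $i$, whose index we drop.

Suppose first that $\sigma$ is not essentially bounded. As $1.2+(\sqrt2-1)/2<\sqrt2$, Equations \eqref{eq:power} and \eqref{eq:subG} give
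\[
\Eb[\bPhi(h(\bZ))^2]\le\bar F(1.2\,u)+\Pb(\mu(\bZ)>u/2)\le o(\bar F(u))+e^{-\delta u^2}.
\]
For every $L>0$, there is $L'>0$ such that the event $\{\sigma(\bZ)\ge L,\ \mu(\bZ)\ge-L'\}$ has positive probability. Then $\bar F(u)\ge c\,\bPhi((u+L')/L)$. Choosing $L$ large shows that $e^{-\delta u^2}=o(\bar F(u))$.

Suppose now that $0<\sigma_-\le\sigma\le\sigma_+<\infty$ almost everywhere, and let $K_0>0$ be a Lipschitz constant of $\mu$. Fix $L>0$ and put $x=u-L\sigma_+$. Splitting according to whether $h(\bZ)>L$ gives the first of the two bounds
\begin{align*}
\Eb[\bPhi(h(\bZ))^2]&\le\bPhi(L)\,\bar F(u)+\Pb(\mu(\bZ)\ge x),\\
\bar F(u)&\ge\Pb(\mu(\bZ)\ge x-K_0)\ \bPhi\big((L\sigma_++K_0)/\sigma_-\big).
\end{align*}
The second follows from the independence of $\bZ$ and $\E$. Either $\Pb(\mu(\bZ)\ge x)$ vanishes for large $x$, or it equals $\bPhi(y)$ with $y\to\infty$. In the latter case, isoperimetry gives $\Pb(\mu(\bZ)\ge x-K_0)\ge\bPhi(y-1)$, and $\bPhi(y)=o(\bPhi(y-1))$. In both cases $\Pb(\mu(\bZ)\ge x)=o(\bar F(u))$. Letting $L\to\infty$ proves (i).

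\step{Step 2: Proof of (ii).}
Fix $0<a<\sqrt d$ and write $u_j=u_j(p)$. By \eqref{eq:power} and \eqref{eq:subG},
\[
\Eb\big[\bPhi(h_j(\bZ))^d\big]\le\bar F_j(au_j)+e^{-\delta u_j^2}.
\]
By regular variation of $-\log\bar F_j$, the first term is $p^{a^\tau+o(1)}$. The second is negligible in comparison, because $\tau<2$. We insert this bound in \eqref{eq:holder} and let $a\uparrow\sqrt d$. \qed

\end{document}
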